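# A short proof of local superlinear convergence for Broyden's method with perturbations of the order of the step

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x^*$ be a zero of a differentiable map $g$ whose Jacobian is non-singular and Lipschitz at $x^*$. Van de Rotten and Verduyn Lunel proved that Broyden's method, started near $x^*$ with a matrix near $J_g(x^*)$, still converges q-superlinearly when each update is perturbed by a term bounded by the step length. We derive their theorem from one inequality for a single step: a Lyapunov function of the iterate and the matrix decreases by at least a quarter of the squared ratio of successive errors. No preliminary proof of linear convergence is needed, and neither the bounded deterioration theorem nor the Dennis–Moré characterization is used. The same inequality gives an explicit neighborhood, an explicit rate, and the inverse form of the theorem.

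**Keywords**

Broyden's method, perturbed update, Lyapunov function, local convergence, q-superlinear convergence.

## 1 Introduction

When a nonlinear system $g(x)=0$ in $\mathbb{R}^n$ is expensive to evaluate, one tries to avoid computing its Jacobian $J_g$. The method of Broyden [1] works with an approximation $B_k$ instead. It takes the step $s_k=-B_k^{-1}g(x_k)$ and then corrects $B_k$ by a matrix of rank one. For large $n$ the corrections are costly to store, and the Broyden Rank Reduction (BRR) method of van de Rotten and Verduyn Lunel [10] discards part of them. Their main theorem [10, Theorem 3.3] concerns a zero $x^*$ at which $J_g$ is non-singular and Lipschitz. It states that the iteration is locally q-superlinearly convergent, so that

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0,$$

provided that the discarded part always has Frobenius norm less than $\|s_k\|$. The purpose of this paper is to give a simpler proof of that theorem.

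The unperturbed result dates from 1973 and is due to Broyden, Dennis and Moré [3], who also suggested allowing errors of the size of the step. In 1974 Dennis and Moré [4] characterized q-superlinear convergence by the condition $\|(B_k-J_g(x^*))s_k\|/\|s_k\|\to0$. The standard proof, cf. [5, 6], combines these ideas in two stages. First, an induction based on bounded deterioration controls the accumulated matrix error and gives linear convergence. Second, the matrix error is estimated again, more sharply, and the linear convergence is used to verify the Dennis–Moré condition. This is the route taken in [10]. In 2021 Lin, Ye and Zhang [8] obtained an explicit neighborhood and rate for the unperturbed method. They too prove linear convergence first and superlinear convergence afterwards, as does every proof of the nonlinear result known to us.

A simple example shows why one stage is enough. Take $g(x)=x$ and $B=I+E$, and make one unperturbed step $s$. The new point is $\bar x=-Es$, and the new matrix $I+\bar E$ satisfies

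$$\|\bar E\|_F^2+\frac{\|\bar x\|^2}{\|s\|^2}=\|E\|_F^2 .$$

So a step can be poor only if it improves the matrix. This mechanism is classical for linear problems, cf. [2, 9]. A nonlinearity or a perturbation changes $\bar E$ by $O(\|x\|)$. However, it changes the *square* $\|\bar E\|_F^2$ by only $O(\|E\|_F\|x\|+\|x\|^2)$. Near the solution this is small compared with $\|x\|$, while $\|x\|$ itself loses a fixed fraction of its value in the same step. The sum of $\|E\|_F^2$ and a multiple of $\|x\|$ should therefore decrease at every step, by enough to make the error ratios square summable. We prove exactly this.

A Lyapunov function of this shape, with the matrix error squared and the distance to the solution unsquared, was used in 2020 by Kovalev, Gower, Richtárik and Rogozin [7, Theorem 2.1] for a randomized BFGS method. There the random update directions make the function contract in expectation. For Broyden's method the function need not tend to zero, because $B_k$ need not tend to $J_g(x^*)$. What we add is the observation that it still decreases, and that its decrement bounds the squared error ratio.

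Section 2 defines the iteration. Section 3 contains the complete proof of the theorem, which uses only the mean value inequality and the theorem of Pythagoras. In Section 4 we read off the rate and treat the inverse form of the method. Section 5 compares the proof with the earlier ones.

## 2 Definition of the perturbed Broyden method

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. For $s\neq0$ let $P=ss^T/s^Ts$ be the orthogonal projection onto the line spanned by $s$. The theorem of Pythagoras, applied to each row of a matrix $E$, gives

$$\|E(I-P)\|_F^2=\|E\|_F^2-\frac{\|Es\|^2}{\|s\|^2}. \tag{2.1}$$

**Definition 2.1 (The perturbed Broyden method)** *Let $g:\mathbb{R}^n\to\mathbb{R}^n$ and fix $M\ge0$. For a point $x$ and a non-singular matrix $B$ put*

$$s=-B^{-1}g(x),\qquad \bar x=x+s,\qquad y=g(\bar x)-g(x).$$

*If $s\ne0$, let $\Phi_M(x,B)$ be the set of all matrices*

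$$\bar B=B+(y-Bs)\frac{s^T}{s^Ts}+F,\qquad \|F\|_F\le M\|s\|. \tag{2.2}$$

*The method is the iteration*

$$x_{k+1}=x_k-B_k^{-1}g(x_k),\qquad B_{k+1}\in\Phi_M(x_k,B_k),\qquad k=0,1,\ldots, \tag{2.3}$$

*which stops if $g(x_k)=0$.*

For $M=0$ this is Broyden's method. The update in [10, Theorem 3.3] is (2.2) with

$$F=-R(I-P),\qquad \|R\|_F<\|s\|.$$

By (2.1) we have $\|F\|_F\le\|R\|_F$, so every such update belongs to $\Phi_1(x,B)$.

## 3 Convergence of the perturbed Broyden method

The following theorem has the hypotheses of [10, Theorem 3.3], and its case $M=1$ contains that result.

**Theorem 3.1** *Suppose that $g:\mathbb{R}^n\to\mathbb{R}^n$ is differentiable on an open convex set $\mathcal D$ and vanishes at $x^*\in\mathcal D$, that $A=J_g(x^*)$ is non-singular, and that for some $K>0$*

$$\|J_g(x)-A\|\le K\|x-x^*\|,\qquad x\in\mathcal D. \tag{3.1}$$

*Then for every $M\ge0$ there is a neighborhood $N=N_1\times N_2$ of $(x^*,A)$ with the following properties.*

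1. *The update is well defined at each $(x,B)\in N$. That is, $B$ is non-singular, $x$ and $\bar x$ lie in $\mathcal D$, and $s=0$ only if $x=x^*$.*
2. *For each $(x_0,B_0)\in N$ and each choice of the matrices $B_{k+1}$ in (2.3), all steps are well defined, and $\{x_k\}$ either reaches $x^*$ in finitely many steps or converges to $x^*$ q-superlinearly.*

For the proof, fix an open ball $U\subseteq\mathcal D$ with center $x^*$ and define

$$L=\|A^{-1}\|\max\{K,M\},\qquad V(x,B)=\|A^{-1}B-I\|_F^2+9L\|x-x^*\|.$$

**Lemma 3.2** *Under the hypotheses of Theorem 3.1, let $x\in U$ and $V(x,B)\le\frac19$. Then $B$ is non-singular. If $x\neq x^*$, then $s\ne0$, $\bar x\in U$, and every $\bar B\in\Phi_M(x,B)$ satisfies*

$$V(\bar x,\bar B)+\frac14\left(\frac{\|\bar x-x^*\|}{\|x-x^*\|}\right)^2\le V(x,B). \tag{3.2}$$

**Proof** Move the origin to $x^*$ and multiply $g$, $B$, $\bar B$ and $F$ on the left by $A^{-1}$. This preserves the step $s$ and the form of the update. Keeping the same $L$, we may therefore assume that

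$$x^*=0,\qquad A=I,\qquad \|J_g(z)-I\|\le L\|z\|\ \text{ on } U,\qquad \|F\|_F\le L\|s\|.$$

Write $B=I+E$, $g(z)=z+h(z)$ and $a=L\|x\|$. Then $V(x,B)=\|E\|_F^2+9a$, so $\|E\|\le\|E\|_F\le\frac13$ and $a\le\frac1{81}$. In particular $B$ is non-singular and $\|B^{-1}\|\le\frac32$.

Let $x\ne0$. Since $\|J_h(z)\|\le a$ for $\|z\|\le\|x\|$, the mean value inequality gives

$$\|h(u)-h(v)\|\le a\|u-v\|\qquad\text{for }\|u\|,\|v\|\le\|x\|. \tag{3.3}$$

As $h(0)=0$, we have $\|h(x)\|\le a\|x\|$. Hence $g(x)\neq0$ and

$$0<\|s\|\le\tfrac32(1+a)\|x\|\le2\|x\|.$$

Put $t=\|Es\|/\|s\|\le\frac13$ and $q=\|\bar x\|/\|x\|$.

*The new point.* The equation $(I+E)s=-x-h(x)$ says that $\bar x=-Es-h(x)$. Therefore

$$q\le2t+a<1. \tag{3.4}$$

So $\bar x\in U$, and (3.3) applies to $\bar x$ and $x$.

*The new matrix.* Since $y-Bs=-Es+h(\bar x)-h(x)$, the update (2.2) reads

$$\bar B-I=E(I-P)+G,\qquad G=\bigl(h(\bar x)-h(x)\bigr)\frac{s^T}{s^Ts}+F.$$

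Here $\|G\|_F\le a+L\|s\|\le3a$ by (3.3), and $\|E(I-P)\|_F^2=\|E\|_F^2-t^2\le\frac19$ by (2.1). Squaring the triangle inequality gives

$$\|\bar B-I\|_F^2\le\|E\|_F^2-t^2+2a+9a^2. \tag{3.5}$$

*The sum.* We have $9L\|\bar x\|=9aq$. When we combine (3.4) and (3.5), the terms $t^2$ cancel:

$$\begin{aligned}
V(\bar x,\bar B)+\tfrac14q^2
&\le\|E\|_F^2-t^2+2a+9a^2+9a(2t+a)+\bigl(t+\tfrac a2\bigr)^2\\
&\le\|E\|_F^2+\bigl(2+19(t+a)\bigr)a .
\end{aligned}$$

Because $19(t+a)\le19\cdot\frac{28}{81}<7$, the last expression is at most $\|E\|_F^2+9a=V(x,B)$. □

**Proof (of Theorem 3.1)** Take

$$N_1=\{x\in U:\ 9L\|x-x^*\|<\tfrac1{18}\},\qquad N_2=\{B:\ \|A^{-1}B-I\|_F^2<\tfrac1{18}\}.$$

The conditions $x\in U$ and $V(x,B)\le\frac19$ hold on $N$. By Lemma 3.2 they make a step well defined and are preserved by it. This proves the first assertion, and shows that an iteration started in $N$ can stop only at $x^*$. Summing (3.2) over its steps gives

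$$\sum_{k}\left(\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\right)^2\le4V(x_0,B_0)\le\frac49. \tag{3.6}$$

Suppose that the iteration does not stop. Every ratio in (3.6) is at most $\frac23$, so $x_k\to x^*$. Since the series converges, the ratios tend to zero. □

**Remark 3.3** In the BRR method $R=\sigma_pu_pv_p^T$ is the $p$th term of the singular value decomposition of $B_k-B_0$, so $\|R\|_F=\sigma_p$. Theorem 3.1 therefore covers the runs that start in $N$ and satisfy $\sigma_p\le M\|s_k\|$ at every step. As in [10], this is a condition on the run. We do not claim that it holds for a fixed memory size $p$.

## 4 Rate of convergence and the inverse form

### 4.1 An explicit rate

**Corollary 4.1** *Under the hypotheses of Theorem 3.1, let $x_0\in U$ and $V_0=V(x_0,B_0)\le\frac19$. Then, for as long as iteration (2.3) runs,*

$$\|x_{k+1}-x^*\|\le2\sqrt{V_0}\,\|x_k-x^*\|,\qquad \|B_k\|\le\tfrac43\|A\|,\qquad\|B_k^{-1}\|\le\tfrac32\|A^{-1}\|,$$

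*and*

$$\|x_k-x^*\|\le\left(\frac{4V_0}{k}\right)^{k/2}\|x_0-x^*\|,\qquad k\ge1. \tag{4.1}$$

**Proof** The derivation of (3.6) used only that $x_0\in U$ and $V_0\le\frac19$. The first estimate follows by keeping one term of (3.6). The bounds on the matrices follow from $\|A^{-1}B_k-I\|\le\frac13$. For (4.1), apply the inequality between the geometric and arithmetic means to the first $k$ terms of (3.6). □

Thus any prescribed linear rate is achieved by starting close enough to $(x^*,A)$. Since $V$ decreases, a sufficiently close start also keeps all pairs $(x_k,B_k)$ in any prescribed neighborhood of $(x^*,A)$, for instance in $N$.

For $M=0$ we can compare (4.1) with [8, Theorem 1]. Put $\delta=\|A^{-1}B_0-I\|_F$ and $a_0=K\|A^{-1}\|\|x_0-x^*\|$. That theorem assumes $\delta+32a_0\le\frac13$ and bounds the reduction of the scaled residual $\|A^{-1}g(x_k)\|$ by the factor $\bigl(6(\delta+\sqrt{a_0})/\sqrt k\bigr)^k$. The same assumption implies $V_0=\delta^2+9a_0\le\frac19$. For $x_0\in U$, estimate (4.1) then bounds the reduction of the error by the factor $\bigl((2\delta+6\sqrt{a_0})/\sqrt k\bigr)^k$.

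### 4.2 The inverse form

A version of the theorem for approximations of $A^{-1}$ is stated in [10, Theorem 3.6], with the proof omitted. Because (2.2) allows a general perturbation $F$, this version reduces to the one already proved.

**Theorem 4.2** *Let $g$ satisfy the hypotheses of Theorem 3.1. For $s=-Hg(x)\neq0$, $\bar x=x+s$ and $y=g(\bar x)-g(x)$, consider the updates*

$$\bar H=H+(s-Hy)\frac{s^TH}{s^THy}-R(I-P),\qquad\|R\|_F\le\|s\|.$$

*They are well defined in a neighborhood of $(x^*,A^{-1})$. Every corresponding iteration $x_{k+1}=x_k-H_kg(x_k)$ that starts in this neighborhood is well defined, and either reaches $x^*$ in finitely many steps or converges to $x^*$ q-superlinearly.*

**Proof** Put $\beta=2\|A\|$ and $M=2\beta^2$, and let the radius of $U$ be at most $1/(4\beta)$. Suppose that $x\in U\setminus\{x^*\}$ and $H=B^{-1}$, with $V(x,B)\le\frac19$. We show that $\bar H$ is defined and non-singular, and that $\bar H^{-1}\in\Phi_M(x,B)$.

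Let $\hat B$ be the update (2.2) with $F=0$. By Lemma 3.2, $\bar x\in U$ and $V(\bar x,\hat B)\le\frac19$. Hence $\|s\|\le1/(2\beta)$, and $\hat B$ is non-singular with $\|\hat B\|\le\beta$. It follows that

$$\frac{s^THy}{s^Ts}=\det\left(I+(Hy-s)\frac{s^T}{s^Ts}\right)=\det(H\hat B)\ne0,$$

so $\bar H$ is defined. The Sherman–Morrison formula gives

$$\hat B^{-1}=H+(s-Hy)\frac{s^TH}{s^THy}.$$

Thus $\bar H=\hat B^{-1}(I-\hat BZ)$, where $Z=R(I-P)$ satisfies $\|Z\|_F\le\|s\|$. Since $\|\hat BZ\|\le\frac12$, the matrix $\bar H$ has an inverse $\bar B$ with $\|\bar B\|\le2\beta$, and

$$\|\bar B-\hat B\|_F=\|\bar BZ\hat B\|_F\le2\beta^2\|s\|=M\|s\|.$$

So $\bar B\in\Phi_M(x,B)$, and $V(\bar x,\bar B)\le\frac19$ by Lemma 3.2.

Take $N_1$ and $N_2$ as in the proof of Theorem 3.1. The set $N_1\times\{B^{-1}:B\in N_2\}$ is a neighborhood of $(x^*,A^{-1})$. For a start in this set, induction shows that the pairs $(x_k,H_k^{-1})$ satisfy (2.3), and Theorem 3.1 applies. □

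## 5 Conclusion

The proof of the main theorem in [10] quotes four auxiliary results and adds a summation argument. Table 1 shows what takes their place here.

| Ingredient in [10] | In the present proof |
|---|---|
| Lemma 3.1 (estimates for $g$) | the mean value inequality (3.3) |
| Theorem 3.2 (bounded deterioration implies linear convergence) | not needed; linear convergence and the matrix bounds are consequences |
| Lemma 3.4 (Dennis–Moré characterization) | the one-line estimate (3.4) |
| Lemma 3.5 (projection identity and a square root estimate) | the identity (2.1) alone |
| Second estimate of the matrix error, summed using linear convergence | not needed; (3.2) telescopes |

Table 1: The ingredients of the two proofs.

The elementary identities are the classical ones, and the saving comes from the way they are combined. The proofs in [3, 5, 8, 10] bound the deterioration of $B_k$ by a geometric series over all earlier steps, and must establish linear convergence to do so. In (3.2) the deterioration in each step is offset by the decrease of $\|x-x^*\|$ in that same step. One inequality then shows that the iteration is well defined, that it converges, and that the convergence is q-superlinear.

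## References

[1] C.G. Broyden. A class of methods for solving nonlinear simultaneous equations. *Math. Comp.*, 19:577–593, 1965.

[2] C.G. Broyden. The convergence of single-rank quasi-Newton methods. *Math. Comp.*, 24:365–382, 1970.

[3] C.G. Broyden, J.E. Dennis, and J.J. Moré. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.*, 12:223–245, 1973.

[4] J.E. Dennis and J.J. Moré. A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.*, 28:549–560, 1974.

[5] J.E. Dennis and R.B. Schnabel. *Numerical methods for unconstrained optimization and nonlinear equations.* Prentice-Hall, Englewood Cliffs, NJ, 1983.

[6] C.T. Kelley. *Iterative methods for linear and nonlinear equations.* SIAM, Philadelphia, 1995.

[7] D. Kovalev, R.M. Gower, P. Richtárik, and A. Rogozin. Fast linear convergence of randomized BFGS. arXiv:2002.11337, 2020.

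[8] D. Lin, H. Ye, and Z. Zhang. Explicit superlinear convergence rates of Broyden's methods in nonlinear equations. arXiv:2109.01974, 2021 (version of September 2022).

[9] J.J. Moré and J.A. Trangenstein. On the global convergence of Broyden's method. *Math. Comp.*, 30:523–540, 1976.

[10] B. van de Rotten and S. Verduyn Lunel. A limited memory Broyden method to solve high-dimensional systems of nonlinear equations. Report, Mathematical Institute, Universiteit Leiden.
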